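\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Mphi}{\mathcal{M}_\phi}
\newcommand{\Mbar}{\overline{\mathcal{M}}_\phi}
\newcommand{\MSC}{\mathcal{M}_{\mathrm{SC}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Asafe}{\mathcal{A}_{\mathrm{safe}}}
\newcommand{\Pisafe}{\Pi_{\mathrm{safe}}}
\newcommand{\piexec}{\pi_{\mathrm{exec}}}
\newcommand{\push}{\phi_{\#}}
\DeclareMathOperator{\supp}{supp}

\title{Optimal Reinforcement Learning under Safety Filtering:\\
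A Proof by Associativity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A safety filter lets a reinforcement learning (RL) agent explore without
failing, by replacing each unsafe action with a safe one. Oh, Nguyen, Hu, and
Fisac showed that a least-restrictive filter costs nothing in asymptotic
return: (i)~training is safe, (ii)~convergence guarantees are retained, and
(iii)~an $\varepsilon$-optimal policy of the filtered environment, run through
the filter, is $\varepsilon$-optimal among safe policies. Their argument uses
Bellman optimality operators and their fixed points. We prove all three claims,
under the same assumptions, from one identity. Policy, filter, and environment
are three linear maps applied in succession, and the expected return does not
depend on how their product is bracketed. Optimality then takes one line. The
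proof needs no dynamic programming and no optimal policy. It also avoids a
measurability gap in the fixed-point argument on Borel spaces.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An RL agent learns by trying actions, and in a safety-critical system some
actions must never be tried. A \emph{safety filter}~\cite{hsu} stands between
the agent and the system and replaces such actions before they take effect.
One may worry that the agent pays for this protection with a lower return.

Oh, Nguyen, Hu, and Fisac~\cite[Theorem~1]{oh} showed that it does as well as
any safe agent, provided that the filter alters only unsafe actions. Their
proof of optimality has two parts. The first shows that the filtered and the
constrained problems have the same optimal value, by comparing Bellman
operators and appealing to uniqueness of fixed points. The second computes the
return of the executed policy along trajectories. The first part rests on the
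theory of dynamic programming, which is delicate on the general Borel spaces
that the theorem allows. This suggests a question: \textit{How much of that
theory does the result need?}

\medskip\noindent\textbf{Contributions.}
\textit{It needs none: the result follows from the associativity of
composition.} Regard the policy, the filter, and the transition law as linear
maps $\pi$, $\Phi$, and $\PP$, and let $r$ be the reward. The return of the
closed loop is
\[
\sum_{t\ge0}\gamma^t\,(\pi\Phi\PP)^t\,\pi\Phi r .
\]
If $\Phi$ is grouped with the factor on its right, this is the value of $\pi$
in the filtered environment. If it is grouped with the factor on its left, this
is the value of the executed policy in the original environment. A safe policy
is its own executed policy, so the same identity handles both the learned
policy and all of its competitors. This gives the whole theorem, for stochastic
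policies on Borel spaces and with no loss in $\varepsilon$.

\section{Background and Related Work}
\label{sec:related}

\paragraph{Safety filters.}
Hsu, Hu, and Fisac~\cite{hsu} survey safety filters, including the
least-restrictive filters considered here. Shields~\cite{alshiekh} play a
similar role for finite abstractions. Our model, assumptions, and theorem are
those of Oh et al.~\cite{oh}, and we know of no other proof in their
generality. The recent application by Zhang et al.~\cite[Lemma~1]{zhang}
invokes the theorem without reproving it.

\paragraph{Safety-filtered reinforcement learning.}
The idea of comparing policies directly comes from earlier work on related
statements. Hunt et al.~\cite{hunt} replace an unsafe discrete action by a
uniformly sampled safe one. They observe that convergence guarantees apply to
the wrapped environment, and obtain optimality by transferring policies into it
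and back out of it. Krasowski et al.~\cite{krasowski} describe the wrapped
environment for continuous actions and general replacement rules. Markgraf et
al.~\cite{markgraf} study projection onto convex safe action sets. They show
that the optimal value is the same whether the projection belongs to the policy
or to the environment, by pushing an optimal policy forward and arguing by
contradiction. Wu et al.~\cite{wu} transfer Nash equilibria out of a filtered
zero-sum game, because a profitable safe deviation would pass through the
filter unchanged.

The arguments of~\cite{hunt,markgraf,wu} are the closest to ours. The two
placements of the filter and the fact that it fixes safe policies appear there,
and the equality of returns under pushforward is also the second part of the
proof in~\cite{oh}. Our contribution is to obtain that equality by regrouping a
product, and to derive the full statement of~\cite{oh} with no other lemma.

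\paragraph{Dynamic programming on Borel spaces.}
Writing expected rewards as products of kernels is
classical~\cite{blackwell}. So is the fact that maximizing over actions can
destroy Borel measurability~\cite{blackwell}. The standard remedy uses
semianalytic functions and universally measurable policies~\cite{bs}. We never
integrate a supremum, so we need neither.

\section{Problem Formulation}
\label{sec:formulation}

We recall the two decision problems of~\cite{oh}. The regularity conditions,
which are in force throughout, are listed in Assumption~\ref{ass:standing}.

\subsection{Safety-Critical Markov Decision Process}

Let $\M=(\cS,\cA,\PP,r,\gamma)$ be a Markov decision process (MDP) with
discount factor $\gamma\in(0,1)$. A \emph{policy} is a stationary Borel
stochastic kernel $\pi(\cdot\mid s)$ on actions. Its value is
\[
V^\pi_{\M}(s):=\mathbb{E}\Bigl[\,\sum_{t\ge0}\gamma^t r(s_t,a_t)\Bigr],
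\qquad s_0=s,\quad a_t\sim\pi(\cdot\mid s_t),\quad
s_{t+1}\sim\PP(\cdot\mid s_t,a_t).
\]

\begin{definition}[Safety-critical MDP]
Given a failure set $\cF\subseteq\cS$, the \emph{safety-critical MDP} $\MSC$ is
the MDP $\M$ together with the constraint
\begin{equation}
\label{eq:constraint}
\Pr[\,s_t\notin\cF\text{ for all }t\mid s_0=s\,]=1 .
\end{equation}
\end{definition}

Let $\Omega^*\subseteq\cS\setminus\cF$ be the maximal controlled-invariant safe
set, that is, the largest failure-free set within which some policy can keep
the state. The \emph{safe actions} at $s\in\Omega^*$ are
\begin{equation}
\label{eq:asafe}
\Asafe(s):=\{a\in\cA:\ \supp\PP(\cdot\mid s,a)\subseteq\Omega^*\}.
\end{equation}
Because $\Omega^*$ is closed, this condition is equivalent to
$\PP(\Omega^*\mid s,a)=1$, so $\Asafe(s)$ is Borel. The \emph{admissible}
policies are those that take only safe actions:
\begin{equation}
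\label{eq:pisafe}
\Pisafe:=\{\sigma:\ \sigma(\Asafe(s)\mid s)=1\text{ for all }s\in\Omega^*\}.
\end{equation}
For $\sigma\in\Pisafe$ put $V^\sigma_{\MSC}:=V^\sigma_{\M}$, and let
$V^*_{\MSC}:=\sup_{\sigma\in\Pisafe}V^\sigma_{\M}$ pointwise on $\Omega^*$.

\begin{remark}[Supports]
\label{rem:support}
In~\cite{oh}, admissibility is written
$\supp\sigma(\cdot\mid s)\subseteq\Asafe(s)$. This agrees
with~\eqref{eq:pisafe} if it is read as ``is concentrated on,'' or if the safe
action sets are closed. Otherwise our class contains theirs, so our benchmark
$V^*_{\MSC}$ is at least theirs and the bound we prove implies theirs. Safety of
the executed policy means~\eqref{eq:constraint} in either case.
Section~\ref{sec:ex-support} shows that one cannot also require its topological
support to consist of safe actions.
\end{remark}

\subsection{Filtered Markov Decision Process}

\begin{definition}[Perfect safety filter]
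A map $\phi:\cS\times\cA\to\cA$ is a \emph{perfect safety filter} if, at every
$s\in\Omega^*$,
\begin{itemize}
\item[(F1)] its output is safe: $\phi(s,a)\in\Asafe(s)$ for all $a\in\cA$;
\item[(F2)] it fixes safe actions: $\phi(s,a)=a$ for all $a\in\Asafe(s)$.
\end{itemize}
\end{definition}

\begin{definition}[Filtered MDP and executed policy]
\label{def:filtered}
Placing the filter in the environment gives the \emph{filtered MDP}
$\Mphi:=(\Omega^*,\cA,\PP_\phi,r_\phi,\gamma)$, where
\[
\PP_\phi(\cdot\mid s,a):=\PP(\cdot\mid s,\phi(s,a)),\qquad
r_\phi(s,a):=r(s,\phi(s,a)).
\]
Its optimal value is $V^*_{\Mphi}:=\sup_\pi V^\pi_{\Mphi}$. Placing the filter
in a policy $\pi$ gives the \emph{executed policy} $\push\pi$, defined on Borel
sets $B\subseteq\cA$ by
\[
(\push\pi)(B\mid s):=\pi\bigl(\{a:\phi(s,a)\in B\}\mid s\bigr).
\]
\end{definition}

\section{Safe Reinforcement Learning Theory}
\label{sec:theory}

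We now state the hypotheses and the theorem, and then compare our proof with
the earlier ones.

\begin{assumption}[Standing assumptions of~\cite{oh}]
\label{ass:standing}\leavevmode
\begin{enumerate}
\item (\emph{Measurability}) The spaces $\cS,\cA$, the kernel $\PP$, and the
reward $r$ are Borel, and $\Omega^*$ is a nonempty closed set.
\item (\emph{Initialization}) The first state of each training episode lies in
$\Omega^*$.
\item (\emph{Model}) Neither $\PP$ nor $r$ depends on time, and $r$ is bounded.
\item (\emph{Filter}) We are given a Borel, time-independent perfect safety
filter $\phi$.
\end{enumerate}
\end{assumption}

\begin{theorem}[Oh, Nguyen, Hu, and Fisac~\cite{oh}]
\label{thm:main}
Under Assumption~\ref{ass:standing}:
\begin{enumerate}
\item \textbf{Safe learning.} However the proposed actions are chosen during
training, the filtered trajectories never leave $\Omega^*$.
\item \textbf{Convergence.} Every RL algorithm that converges on stationary
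discounted MDPs with bounded rewards converges on $\Mphi$.
\item \textbf{Optimality under safety filtering.} Let $\varepsilon\ge0$, and
suppose that a policy $\pi$ satisfies
$V^\pi_{\Mphi}\ge V^*_{\Mphi}-\varepsilon$ on $\Omega^*$. Then
$\piexec:=\push\pi$ is admissible, and for every $s\in\Omega^*$ it
satisfies~\eqref{eq:constraint} and
\[
V^{\piexec}_{\MSC}(s)\ \ge\ V^*_{\MSC}(s)-\varepsilon .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

As in~\cite{oh}, any conditions that the algorithm in the second claim places
on its own step sizes or exploration are understood to hold when it runs on
$\Mphi$.

\begin{remark}[What is simpler]
The proof in~\cite{oh} introduces two Bellman optimality operators and shows
that they coincide. It then uses contraction, the Banach fixed-point theorem,
and the identification of each fixed point with a supremum over policies. All
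of these steps disappear, and the remaining calculation along trajectories
becomes a change of brackets.

The saving over the policy comparisons of Section~\ref{sec:related} is smaller,
since we share their idea. One identity replaces the two transfers
of~\cite{hunt}, and its proof does not distinguish safe from unsafe actions.
One chain of inequalities replaces the arguments by contradiction
of~\cite{markgraf,wu}. Those start from an exact optimum or equilibrium, whereas
the chain also applies when no optimal policy exists, as
Assumption~\ref{ass:standing} allows.
\end{remark}

\begin{remark}[What each hypothesis does]
Property (F1) gives safety and convergence. Property (F2) is used once, to show
that admissible policies keep their values in $\Mphi$. Maximality of $\Omega^*$
determines the benchmark $\Pisafe$ but plays no part in the argument. In
particular, we use neither Lemma~1 nor Proposition~1 of~\cite{oh}.
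\end{remark}

\section{Examples}
\label{sec:examples}

Two examples explain why we avoid Bellman operators and topological supports of
policies. Both satisfy Assumption~\ref{ass:standing}. The proof depends on
neither.

\subsection{The Bellman Operator Need Not Preserve Borel Functions}

We adapt an example of Blackwell~\cite{blackwell}. There is a Borel set
$D\subseteq[0,1]^2$ whose projection $E$ onto the first coordinate is not
Borel~\cite[Section~14]{kechris}. Take $\cS=[0,1]\cup\{2\}$, $\cA=[0,1]$,
$\cF=\varnothing$, $r=0$, and $\phi(s,a)=a$. The state moves to $2$ if
$(s,a)\in D$ and otherwise stays where it is. Applied to the indicator of
$\{2\}$, the Bellman optimality operator returns
\[
\gamma\sup_{a\in\cA}\PP(\{2\}\mid s,a)=\gamma\,\mathbf{1}_E(s),
\qquad s\in[0,1],
\]
which is not Borel. Thus the operator does not act on the space of bounded
Borel functions, where~\cite{oh} applies the contraction principle. With the
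reward $r=\mathbf{1}_D$, the optimal value is $\mathbf{1}_E$ and itself lies
outside that space. The fixed-point argument therefore needs more hypotheses or
a larger function space, although the theorem does not.

\subsection{A Safe Policy May Have an Unsafe Action in Its Support}
\label{sec:ex-support}

Take $\cS=\{0,1\}$, $\cF=\{1\}$, $\cA=[0,1]$, and $r=0$. State $1$ is
absorbing. At state $0$, the action $0$ leads to $1$ and every other action
leads back to $0$. Then $\Omega^*=\{0\}$ and $\Asafe(0)=(0,1]$. Let $\phi$
replace the action $0$ by $1$ and fix all others. The uniform policy is optimal
and equals its executed policy. It satisfies~\eqref{eq:constraint} from state
$0$, yet its topological support $[0,1]$ is not contained in $\Asafe(0)$.

\section{Conclusion}

Moving a filter between the environment and the policy only rebrackets the
expression for the return. A perfect filter turns every policy into an
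admissible one and leaves admissible policies as they are. These observations
suffice for the theorem of Oh et al.\ on Borel spaces, without any use of the
Bellman equation.

\appendix

\section{Theoretical Results and Proofs}
\label{app:proofs}

Integrating a bounded Borel function against a Borel stochastic kernel gives a
bounded Borel function~\cite[Proposition~7.29]{bs}. A policy and a transition
law therefore act as linear maps on such functions:
\[
(\pi f)(s):=\int f(s,a)\,\pi(da\mid s),\qquad
(\PP v)(s,a):=\int v(s')\,\PP(ds'\mid s,a).
\]
In this notation the expected reward at time $t$ is the iterated integral
$(\pi\PP)^t\pi r$. Since $r$ is bounded and $\gamma<1$, the definition of the
value reads
\begin{equation}
\label{eq:series}
V^\pi_{\M}=\sum_{t\ge0}\gamma^t(\pi\PP)^t\pi r .
\end{equation}

\begin{lemma}[Regrouping]
\label{lem:regroup}
Let $\phi:\cS\times\cA\to\cA$ be any Borel map. Using the formulas of
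Definition~\ref{def:filtered} on all of $\cS$, put
$\Mbar:=(\cS,\cA,\PP_\phi,r_\phi,\gamma)$. Then, for every policy $\pi$ on
$\cS$, $\push\pi$ is a policy and $V^\pi_{\Mbar}=V^{\push\pi}_{\M}$.
\end{lemma}

\begin{proof}
Let $(\Phi f)(s,a):=f(s,\phi(s,a))$. The function
$s\mapsto(\push\pi)(B\mid s)$ equals $\pi\Phi\mathbf{1}_{\cS\times B}$, so it is
Borel and $\push\pi$ is a policy. Definition~\ref{def:filtered} says that
$\PP_\phi=\Phi\PP$, $r_\phi=\Phi r$, and $\push\pi=\pi\Phi$, the last being the
rule for integrating against an image measure. By~\eqref{eq:series},
\[
V^\pi_{\Mbar}
=\sum_{t\ge0}\gamma^t\bigl(\pi(\Phi\PP)\bigr)^t\,\pi(\Phi r)
=\sum_{t\ge0}\gamma^t\bigl((\pi\Phi)\PP\bigr)^t\,(\pi\Phi)r
=V^{\push\pi}_{\M}.\qedhere
\]
\end{proof}

\begin{theorem*}[Theorem~\ref{thm:main}, in brief]
Under Assumption~\ref{ass:standing}, filtered trajectories stay in $\Omega^*$,
convergence guarantees apply to $\Mphi$, and if $\pi$ is $\varepsilon$-optimal
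for $\Mphi$, then $\piexec=\push\pi$ is safe and $\varepsilon$-optimal for
$\MSC$.
\end{theorem*}

\begin{proof}
(\emph{Safe learning})
By~\eqref{eq:asafe} and induction on $t$, a trajectory that starts in
$\Omega^*$ and takes safe actions while in $\Omega^*$ never leaves it. This
holds for every trajectory whose transitions lie in the supports of $\PP$, and
hence with probability one. By (F1), the filtered action is safe whatever was
proposed.

(\emph{Convergence})
We obtain $\PP_\phi$ and $r_\phi$ by substituting $\phi$ into $\PP$ and $r$, so
they are Borel and time-independent, and $r_\phi$ is bounded. By (F1),
$\PP_\phi(\Omega^*\mid s,a)=1$ for all $s\in\Omega^*$ and $a\in\cA$. Thus
$\Mphi$ is a stationary discounted MDP with bounded rewards, and the algorithm
converges on it by hypothesis.

(\emph{Optimality under safety filtering})
By (F1), $\piexec(\Asafe(s)\mid s)=\pi(\cA\mid s)=1$ for $s\in\Omega^*$. So
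$\piexec$ is admissible, and it satisfies~\eqref{eq:constraint} by the first
paragraph.

Neither filtered trajectories nor those of admissible policies leave
$\Omega^*$. We may therefore extend $\pi$ by a fixed action, and set
$\phi(s,a)=a$, outside the Borel set $\Omega^*$ without changing any value in
the statement. For the same reason, policies have the same values on $\Omega^*$
in $\Mbar$ as in $\Mphi$.

Now let $\sigma\in\Pisafe$. By (F2), $\phi(s,a)=a$ for
$\sigma(\cdot\mid s)$-almost every $a$, so $\push\sigma=\sigma$. Applying
Lemma~\ref{lem:regroup} to $\sigma$ and to $\pi$ gives, on $\Omega^*$,
\[
V^\sigma_{\M}
\;=\;V^\sigma_{\Mphi}
\;\le\;V^*_{\Mphi}
\;\le\;V^\pi_{\Mphi}+\varepsilon
\;=\;V^{\piexec}_{\M}+\varepsilon .
\]
Taking the supremum over $\sigma\in\Pisafe$ yields
$V^*_{\MSC}\le V^{\piexec}_{\MSC}+\varepsilon$.
\end{proof}

\end{document}
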